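\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\lsan}{\ell^{\mathrm{SNT}}}
\newcommand{\lmks}{\ell^{\mathrm{MKS}}}
\newcommand{\maxmin}{\textsc{MaxMin}}
\newcommand{\minmax}{\textsc{MinMax}}

\title{A One-Page Analysis of Learning-Augmented Online Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online allocation, divisible items arrive one by one and must be split among $m$ agents so as to optimize a function of the agents' total costs or utilities. Cohen and Panigrahi (ICALP 2023) proved that one learned parameter per agent suffices to come within a factor $1\pm\epsilon$ of the optimum, for every monotone homogeneous objective. Their algorithm splits an item in proportion to each agent's parameter times a fixed power of that agent's cost or utility.

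We give a one-page proof of this theorem, for the same algorithm, that treats maximization and minimization together. It uses only Jensen's inequality and the fact that a continuous function on a compact set has a maximum. The proof also shows that a power of magnitude $O(\epsilon^{-1}\log m)$ works for all instances, which is the best possible order.
\end{abstract}

\section{Introduction}

Many problems in scheduling and fair division ask for a stream of divisible items to be shared among $m$ agents. Each agent accumulates a \emph{load}, which is the total cost or utility of what it receives. Load balancing minimizes the largest load (\minmax), and the Santa Claus problem maximizes the smallest (\maxmin). Other common goals are to minimize an $\ell_p$-norm of the loads or to maximize their geometric mean, the Nash welfare. Without information about the future, these problems have no nearly optimal online algorithms (see, e.g., \cite{ANR95,AAG95,BGGJ22}).

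\smallskip\noindent{\bf Allocation with Learned Parameters.}
Cohen and Panigrahi~\cite{CP23} showed that one number per agent, supplied in advance, removes this obstacle. Their result covers every objective $f:\R^m_{>0}\to\R_{>0}$ that is \emph{well-behaved}, meaning that it has two properties:
\begin{itemize}
\item \emph{Monotonicity:} $f(\bell)\ge f(\bell')$ whenever $\bell\ge\bell'$ coordinatewise.
\item \emph{Homogeneity:} $f(\lambda\bell)=\lambda f(\bell)$ for all $\lambda>0$.
\end{itemize}

\subsection{Our Results}

Our contribution is a short, self-contained proof of their main theorem.

\begin{theorem}[Informal; Cohen and Panigrahi]\label{thm:informal}
For every well-behaved objective and every $\epsilon>0$, a proportional allocation rule with one learned parameter per agent is $(1-\epsilon)$-competitive for maximization and $(1+\epsilon)$-competitive for minimization.
\end{theorem}

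\noindent{\bf Comparison to Prior Work.}
The proof in \cite{CP23} has four stages. It first finds parameters that equalize the loads, by proving that a Sinkhorn-like iteration converges; this uses Milne's inequality and a reduction to two agents. It next uses Callebaut's inequality to show that the equalized load is monotone in the exponent of the rule. It then identifies the limit of this load, using shortest paths in an auxiliary graph, a reduction to restricted related instances, and a matrix scaling theorem. Finally, it reduces general objectives to \minmax{} and \maxmin. We replace the first stage by a one-paragraph extremal argument, and the other three by one inequality.

In later work, Cohen and Panigrahi~\cite{CP25} obtain nearly optimal solutions from one learned weight per agent in a wider model, which includes routing. Their main tool there is convex programming duality. (We rely on the abstract of \cite{CP25} for this description, and we do not treat the wider model.) Our proof sets up no convex program and uses no duality theorem, optimality conditions or fixed-point theorem.

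\smallskip\noindent{\bf Canonical Allocations and Precision.}
We also give short proofs of the statements that accompany the main theorem in \cite{CP23}, although our proof does not need them. The equalized load is unique, is monotone in the exponent, and converges to the optimum, now at an explicit rate. The parameters can be taken to have bounded precision. For \minmax{} and \maxmin{} we need $O(\log(\epsilon^{-1}\log m))$ bits per agent, compared with $O(\log(m/\epsilon))$ in \cite[Section~6]{CP23}.

\subsection{Our Techniques}

Fix an optimal allocation, and choose the parameters that maximize the smallest ratio between an agent's load and its load in the optimum. All these ratios must then be equal, because an agent with a larger ratio could give up a little to everyone else. So the algorithm's load vector is $\lambda$ times the optimal one, and it remains to bound the single number $\lambda$.

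Any one weighted sum of the loads determines $\lambda$, and the rule itself suggests a convenient one. If agent $i$ has parameter $w_i$ and cost or utility $p_{i,j}$ for item $j$, its share is proportional to $w_ip_{i,j}^\alpha=(c_ip_{i,j})^\alpha$, where $c_i=w_i^{1/\alpha}$. The rule therefore favors the agents with the largest $c_ip_{i,j}$ when $\alpha$ is large and positive, and those with the smallest when $\alpha$ is large and negative. Item by item, it nearly optimizes the sum of the loads weighted by the $c_i$.

Both steps have precedents. The first is the max--min argument that Wielandt~\cite{Wie50} used for the Perron--Frobenius theorem. For a single item and $\alpha>0$, the second is essentially the approximation guarantee of the \emph{power mechanism} of Epasto et al.~\cite[Section~5.1]{EMMZ20}. Multipliers similar to the $c_i$ appear in \cite[Lemma~4.1]{CP23}, where they compare two proportional allocations. Our observation is that such multipliers compare a proportional allocation with an \emph{arbitrary} one, so the structure of the optimum never has to be examined.

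\subsection{Related Work}

Agrawal et al.~\cite{AZM18} used proportional allocation with one weight per agent for $b$-matching. Lattanzi et al.~\cite{LLMV20} introduced learned weights for load balancing with restricted assignment, and Li and Xian~\cite{LX21} handled unrelated machines with two parameters per machine. The rule with equal parameters and exponent $-1$ or $-2$ has been studied in mechanism design for scheduling~\cite{GKK16,CKK10}. Arguments of Perron--Frobenius type have long been used in matrix scaling; see \cite{BPS66} and the survey~\cite{Ide16}.

\smallskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} states the results formally. Section~\ref{sec:main} contains the entire proof of the main theorem. Sections~\ref{sec:canonical} and~\ref{sec:precision} treat canonical allocations and precision.

\section{Preliminaries and Results}\label{sec:prelim}

\subsection{Problem Definition}

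We work in the model of \cite{CP23}. An instance is a matrix $P\in\R_{>0}^{m\times n}$, whose entry $p_{i,j}$ is the \emph{weight} (cost or utility) of item $j$ for agent $i$. An \emph{allocation} is a nonnegative $m\times n$ matrix $X$ in which every column sums to $1$. Its load vector $\bell(X)$ has coordinates
\[
\ell_i(X)=\sum_{j} p_{i,j}\,x_{i,j}.
\]
An online algorithm must fix column $j$ of $X$ on seeing column $j$ of $P$. We write $\lsan$ and $\lmks$ for the optimal \maxmin{} and \minmax{} values.

\subsection{Proportional Allocations and the Main Theorem}

Given $G\in\R_{>0}^{m\times n}$ and parameters $\bw\in\R_{>0}^m$, the \emph{generalized proportional} (GP) allocation is
\begin{equation}\label{eq:rule}
x_{i,j}=\frac{w_i\,g_{i,j}}{\sum_k w_k\,g_{k,j}}.
\end{equation}
Scaling $\bw$ does not change it. We denote its load vector by $\bell(G,\bw)$. The choice $g_{i,j}=p_{i,j}^\alpha$ gives the \emph{exponentiated proportional} (EP) allocation, whose load vector we denote by $\bell(\alpha,\bw)$. Given $\alpha$ and $\bw$, the EP-allocation can be computed online.

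Throughout, we fix $\epsilon\in(0,1)$ and put
\[
A=\max\{1,\ \log_{1+\epsilon}m\},\qquad\text{so that}\qquad m^{1/A}\le1+\epsilon\quad\text{and}\quad m^{-1/A}\ge1-\epsilon.
\]
The formal version of Theorem~\ref{thm:informal} is the following.

\begin{theorem}\label{thm:main}
For every instance $P$, every well-behaved $f$ and every allocation $Y$ with positive loads, there are $\bw,\bw'\in\R^m_{>0}$ such that
\[
f(\bell(A,\bw))\ge(1-\epsilon)\,f(\bell(Y))
\qquad\text{and}\qquad
f(\bell(-A,\bw'))\le(1+\epsilon)\,f(\bell(Y)).
\]
\end{theorem}

Here $Y$ ranges over all allocations on which $f$ is defined, so taking $Y$ optimal gives \cite[Theorems~1.1 and~7.1]{CP23}. (If the optimal value is positive but not attained, use $\epsilon/3$ and a $Y$ within a factor $1\pm\epsilon/3$ of it.) The theorem also contains \cite[Theorem~2.1]{CP23}, on \minmax{} and \maxmin. Optimal allocations for these two objectives have positive loads, since otherwise moving a small fraction of every item to the empty agents would improve them.

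\smallskip\noindent{\bf Canonical Allocations.}
Parameters that give all agents the same load are called \emph{canonical}, and so is that load. The next theorem recovers \cite[Theorems~2.2 and~2.3]{CP23} and adds a rate of convergence.

\begin{theorem}\label{thm:canonical}
For every $P$ and $G$, canonical parameters exist and are unique up to scaling. The canonical load $\ell^*(\alpha)$ of the EP-allocation is nondecreasing in $\alpha\in\R$, and for $\alpha\ge1$,
\[
m^{-1/\alpha}\,\lsan\le\ell^*(\alpha)\le\lsan
\qquad\text{and}\qquad
\lmks\le\ell^*(-\alpha)\le m^{1/\alpha}\,\lmks.
\]
\end{theorem}

\noindent{\bf Bounded Precision.}
The last theorem makes each parameter a bounded integer power of $1+\epsilon$.

\begin{theorem}\label{thm:precision}
Let $\epsilon\le1/2$. The EP-allocations with exponents $\pm A$ achieve ratios $1\mp O(\epsilon)$ with parameters in $\{(1+\epsilon)^k: k=0,1,\dots,K\}$, for the following values of $K$.
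\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:main}, $K=\lceil(A+2)\log_{1+\epsilon}R\rceil$, where $R$ bounds the ratio of any two entries of $P$ and of any two loads of $Y$.
\item[(b)] For \minmax{} and \maxmin, $K=\lceil2A\log_{1+\epsilon}(m/\epsilon)\rceil$ for every $P$. Here the \maxmin{} algorithm first splits an $\epsilon$ fraction of each item evenly, as in \cite[Section~6]{CP23}, and may also use the parameter $0$.
\end{enumerate}
\end{theorem}

\section{Near-Optimality of Exponentiated Proportional Allocations}\label{sec:main}

Theorem~\ref{thm:main} follows from two lemmas. The first says that the load vector can be made to point in any positive direction.

\begin{lemma}\label{lem:direction}
For every $P,G\in\R_{>0}^{m\times n}$ and $\mathbf t\in\R^m_{>0}$, there are $\bw\in\R_{>0}^m$ and $\lambda>0$ with $\bell(G,\bw)=\lambda\mathbf t$.
\end{lemma}

The second says that every EP-allocation nearly optimizes some weighted sum of the loads.

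\begin{lemma}\label{lem:sum}
Let $|\alpha|\ge1$, $\bw\in\R^m_{>0}$ and $c_i=w_i^{1/\alpha}$. If $\alpha\ge1$, then every allocation $Y$ satisfies
\[
\sum_i c_i\,\ell_i(\alpha,\bw)\ \ge\ m^{-1/\alpha}\sum_i c_i\,\ell_i(Y).
\]
If $\alpha\le-1$, then every allocation $Y$ satisfies the reverse inequality.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=\pm A$. Lemma~\ref{lem:direction} gives $\bw$ with $\bell(\alpha,\bw)=\lambda\,\bell(Y)$, and hence $f(\bell(\alpha,\bw))=\lambda f(\bell(Y))$. By Lemma~\ref{lem:sum}, $\lambda\ge m^{-1/A}\ge1-\epsilon$ if $\alpha=A$, and $\lambda\le m^{1/A}\le1+\epsilon$ if $\alpha=-A$.
\end{proof}

\subsection{Equalizing the Ratios: Proof of Lemma~\ref{lem:direction}}

The denominators in \eqref{eq:rule} are positive on the whole simplex $\Delta=\{\bw\ge0:\sum_iw_i=1\}$, so the ratios $r_i(\bw)=\ell_i(G,\bw)/t_i$ are continuous on $\Delta$. Let $\bw\in\Delta$ maximize $\min_i r_i$, and let $\lambda$ be the maximum. The uniform vector shows that $\lambda>0$. Hence every $w_i$ is positive, since $w_i=0$ would give $r_i(\bw)=0$.

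Suppose that $r_k(\bw)>\lambda$ for some $k$. Decrease $w_k$ slightly, so that $r_k$ stays above $\lambda$. Every denominator in \eqref{eq:rule} decreases, so $r_i$ strictly increases for each $i\ne k$. Now all ratios exceed $\lambda$, and scaling the vector back into $\Delta$ does not change them. This contradicts the choice of $\bw$. So $r_i(\bw)=\lambda$ for all $i$. \qed

\subsection{Comparing Item by Item: Proof of Lemma~\ref{lem:sum}}

Let $X$ be the EP-allocation, and let $z_j=(\sum_kw_kp_{k,j}^\alpha)^{1/\alpha}>0$. Raising \eqref{eq:rule} to the power $1/\alpha$ gives $c_i\,p_{i,j}=z_j\,x_{i,j}^{1/\alpha}$. Therefore
\[
\sum_ic_i\,\ell_i(X)=\sum_jz_j\sum_ix_{i,j}^{1+1/\alpha}
\qquad\text{and}\qquad
\sum_ic_i\,\ell_i(Y)=\sum_jz_j\sum_iy_{i,j}\,x_{i,j}^{1/\alpha}.
\]
It suffices to compare the inner sums, using $\sum_ix_{i,j}=\sum_iy_{i,j}=1$. If $\alpha\ge1$, then
\[
\sum_ix_{i,j}^{1+1/\alpha}\ \ge\ m\cdot(1/m)^{1+1/\alpha}\ =\ m^{-1/\alpha}\ \ge\ m^{-1/\alpha}\sum_iy_{i,j}\,x_{i,j}^{1/\alpha},
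\]
because $s\mapsto s^{1+1/\alpha}$ is convex and $x_{i,j}^{1/\alpha}\le1$. If $\alpha\le-1$, this function is concave and $x_{i,j}^{1/\alpha}\ge1$, so both inequalities reverse. \qed

\medskip
The proof of the main theorem is now complete. It used only the homogeneity of $f$. Monotonicity enters when the parameters are rounded in Section~\ref{sec:precision}.

\section{Uniqueness, Monotonicity and Convergence of Canonical Allocations}\label{sec:canonical}

We now prove Theorem~\ref{thm:canonical}. The uniqueness argument and the multipliers in the monotonicity argument are those of \cite{CP23}. A comparison of signs takes the place of Callebaut's inequality.

\begin{observation}\label{obs:cross}
If $\bw,\bw'\in\R^m_{>0}$ are not proportional, then $\bell(G,\bw')-\bell(G,\bw)$ has both a negative and a positive coordinate.
\end{observation}

\begin{proof}
Scale $\bw'$ so that $\bw'\ge\bw$ and $w'_k=w_k$ for some $k$. Since $\bw'\ne\bw$, every denominator in \eqref{eq:rule} is strictly larger under $\bw'$, so $\ell_k(G,\bw')<\ell_k(G,\bw)$. Exchanging the two vectors gives a positive coordinate.
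\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
Existence is Lemma~\ref{lem:direction} with $\mathbf t=(1,\dots,1)$. Uniqueness follows from Observation~\ref{obs:cross}, since all coordinates of the difference of two canonical load vectors are equal.

For monotonicity, let $\rho=\alpha-\alpha'>0$. Let $\bw,\bw'$ be canonical for $\alpha,\alpha'$, with allocations $X,X'$, and put $c_i=(w_i/w_i')^{1/\rho}$. By \eqref{eq:rule}, $x_{i,j}/x'_{i,j}=(c_ip_{i,j}/z_j)^\rho$ for some $z_j>0$ that does not depend on $i$. Hence
\[
(c_i\,p_{i,j}-z_j)(x_{i,j}-x'_{i,j})\ge0.
\]
Sum over $i$ and $j$. The terms containing $z_j$ cancel because all columns sum to $1$, which leaves $(\ell^*(\alpha)-\ell^*(\alpha'))\sum_ic_i\ge0$.

Finally, every canonical load is at most $\lsan$ and at least $\lmks$, by the definition of these optima. The other two bounds are Lemma~\ref{lem:sum} with $\bw$ canonical and $Y$ optimal.
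\end{proof}

\begin{remark}
The order of $A$ cannot be improved. Given $\alpha\ne0$ and $n=m\ge3$, let $p_{i,i}=1$ and $p_{i,j}=q:=(m-1)^{-1/\alpha}$ for $i\ne j$. Giving item $i$ to agent $i$ makes every load $1$. Equal parameters make every load $(1+q)/2$, and by Observation~\ref{obs:cross} no parameters do better for \maxmin{} or \minmax. So ratio $1-\epsilon$ with $\alpha>0$ requires $q\ge1-2\epsilon$, and ratio $1+\epsilon$ with $\alpha<0$ requires $q\le1+2\epsilon$. For $\epsilon\le1/4$, each condition forces $|\alpha|=\Omega(\epsilon^{-1}\log m)$.
\end{remark}

\section{Precision of the Parameters}\label{sec:precision}

We now prove Theorem~\ref{thm:precision}. Scale $\bw$ so that its smallest positive entry is $1$, and round each positive entry up to an integer power of $1+\epsilon$. Every numerator and denominator in \eqref{eq:rule} is multiplied by a factor in $[1,1+\epsilon]$. So each load, and hence any well-behaved objective, changes by a factor of at most $1+\epsilon$ in either direction (compare \cite[Lemma~5.1]{CP23}). It remains to bound the ratio of any two positive parameters by $R^{A+2}$ in part~(a), and by $(m/\epsilon)^{2A}$ in part~(b).

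\begin{proof}[Proof of Theorem~\ref{thm:precision}(a)]
Take $\alpha=\pm A$ and $\bw$ from the proof of Theorem~\ref{thm:main}. For all agents $i,k$ and items $j$,
\[
p_{i,j}x_{i,j}=\frac{w_i}{w_k}\Bigl(\frac{p_{i,j}}{p_{k,j}}\Bigr)^{\alpha+1}p_{k,j}x_{k,j}\ \ge\ \frac{w_i}{w_k}\,R^{-A-1}\,p_{k,j}x_{k,j}.
\]
Sum over $j$. The loads are proportional to those of $Y$, so their ratio is at most $R$, and we get $w_i/w_k\le R^{A+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}(b)]
We repeat the argument of Lemma~\ref{lem:direction} inside a box. Let $\alpha=A$ for \maxmin{} and $\alpha=-A$ for \minmax, and let $\theta=(\epsilon/m)^2$. Among the parameters $w_i=c_i^\alpha$ with $\mathbf c\in[\theta,1]^m$, choose ones with the best objective value $\lambda$, and call the resulting loads $\ell_i$. By scaling we may assume that $\max_ic_i=1$. Any two parameters have ratio at most $\theta^{-A}=(m/\epsilon)^{2A}$, as required.

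If $\ell_k\ne\lambda$, then $c_k=\theta$. Otherwise we could decrease $c_k$ slightly, keeping $\ell_k$ on the same side of $\lambda$. This would strictly raise all other loads if $\alpha>0$, and strictly lower them if $\alpha<0$, improving the objective in both cases. Since $\sum_ic_i\ge1$, the weighted average $\bar\ell=\sum_ic_i\ell_i/\sum_ic_i$ therefore satisfies
\begin{equation}\label{eq:avg}
|\bar\ell-\lambda|\ \le\ \theta\sum_i|\ell_i-\lambda|\ \le\ \frac{\epsilon^2}{m}\,\max_i\ell_i.
\end{equation}

For \minmax, we have $\max_i\ell_i=\lambda$, and Lemma~\ref{lem:sum} gives $\bar\ell\le(1+\epsilon)\lmks$. So \eqref{eq:avg} gives $(1-\epsilon^2)\lambda\le(1+\epsilon)\lmks$, that is, $\lambda\le\lmks/(1-\epsilon)$.

For \maxmin, let $T=\lsan$. An agent with $\sum_jp_{i,j}\ge mT/\epsilon$ receives at least $T$ from the even split alone, and we give it parameter $0$. Some agent remains, because the uniform allocation shows that $\min_i\sum_jp_{i,j}\le mT$. Apply the argument above, with the same $A$ and $\theta$, to the instance formed by the remaining agents. Its optimum is at least $T$, so Lemma~\ref{lem:sum} gives $\bar\ell\ge(1-\epsilon)T$. All its loads are below $mT/\epsilon$, so \eqref{eq:avg} gives $\lambda\ge(1-2\epsilon)T$. Running this EP-allocation on the $1-\epsilon$ fraction left of each item gives every remaining agent at least $(1-\epsilon)(1-2\epsilon)T$.
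\end{proof}

\section{Conclusion and Future Directions}

The theorem of Cohen and Panigrahi rests on two facts: proportional allocation can produce a load vector in any positive direction, and every EP-allocation with large $|\alpha|$ nearly optimizes a weighted sum of the loads. We have not revisited their separate results on the convergence of their iteration, prediction error and sample complexity. It is natural to ask whether that iteration has an equally short analysis. Another question is whether the present argument extends to the model of \cite{CP25}. There one decision can load several agents, so lowering one agent's parameter need not raise the loads of all the others.

\end{document}
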